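# Efficient Inference in Cointegrating Polynomial Regressions without Cointegration

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inference in cointegrating polynomial regressions rests on the assumption that the errors are stationary. We show that this assumption can be dropped for all coefficients of degree two and higher. The errors and the endogenous, (nearly) integrated regressors follow a joint vector autoregression of possibly infinite order. The errors may be stationary, nearly integrated at any rate, integrated of any order, seasonally integrated, or cointegrated with unknown rank. A feasible GLS estimator, computed from three least squares regressions, gives Wald tests that are asymptotically chi-square uniformly over this class and over all linear hypotheses. With Gaussian innovations, it also attains the local asymptotic minimax bound along arbitrary sequences of models. A quadratic coefficient is estimated at rate $T^{3/2}$ under cointegration and at rate $T$ in a spurious regression, where the linear coefficient is not even identified.

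**JEL Classification**: C12, C13, C32

**Keywords**: Cointegrating Polynomial Regression, Generalized Least Squares, Local Asymptotic Mixed Normality, Spurious Regression, Uniform Inference

## 1 Introduction

Whether one trending series depends nonlinearly on another is the central question in research on the environmental Kuznets curve (Grossman and Krueger, 1995). The standard framework is the cointegrating polynomial regression of Wagner and Hong (2016), extended to systems by Wagner, Grabarczyk and Hong (2020). Lin and Reuvers (2019) filter such systems with a fitted vector autoregression (VAR) and obtain a fully modified GLS estimator.

This theory requires stationary errors, and that requirement is often in doubt. In the application of Lin and Reuvers, all three of their tests reject cointegration. In one of their simulation designs with persistent errors, nominal 5% Wald tests have sizes between 27% and 86%. They end by asking what autoregressive filtering does when the errors are nonstationary, and by calling for more accurate standard errors.

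The literature on linear models suggests that robustness to persistence must be costly. It has three main strands.

First, feasible GLS can repair a spurious linear regression if the regressors are exogenous (Choi, Hu and Ogaki, 2008). These results treat the $I(0)$ and $I(1)$ cases separately.

Second, efficient cointegration methods fail when a root is only close to unity (Elliott, 1998). Mixed normality returns if the roots are known (Duffy and Simons, 2020), but they cannot be estimated precisely enough.

Third, lag augmentation (Toda and Yamamoto, 1995) and IVX (Phillips and Magdalinos, 2009) restore chi-square limits by giving up efficiency. Their uniform theory also restricts the roots. Holberg and Ditlevsen (2023) treat a VAR(1) without higher-order or seasonal integration. The parameter spaces of Montiel Olea and Plagborg-Møller (2021) and Guo, Wang and Xu (2026) are built from one persistent root per variable.

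We show that the nonlinear coefficients escape this trade-off, and make two contributions. First, we construct a feasible GLS estimator whose ordinary Wald statistic is uniformly chi-square. Apart from the regressors being nearly $I(1)$, the only restriction on the roots is that they are at most locally explosive. No pretest, rank estimate or long-run variance estimate is needed. Second, we prove that under Gaussianity no estimator is locally more accurate along any sequence of such models. To our knowledge, no earlier procedure for these regressions is uniformly valid across cointegration and its absence, even inefficiently.

The reason is a separation of scales. Filtering $x_t^2$ by $1-\lambda L$ gives
$$(1-\lambda)x_{t-1}^2+\Delta x_t^2 .$$
The first term is smooth and of size $T(1-\lambda)$. The second is noisy and of size $\sqrt T$. Nonstandard limits arise when a smooth regressor interacts with a stochastic trend in the errors. Such a trend requires $1-\lambda=O(T^{-1})$, whereas the smooth term is already negligible when $1-\lambda=o(T^{-1/2})$. The noisy term then supplies the information. A linear regressor has no such reserve, because $\Delta x_t$ is used up by the correction for endogeneity.

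In a system, the same separation makes the smooth part of the score load only on shocks that drive no stochastic trend. This is a uniform version of the orthogonality behind mixed normality in Johansen (1995). Differenced powers of an integrated process also play a role in Stypka et al. (2025), who assume stationary errors.

Section 2 sets out the model, Section 3 states the results, and Section 4 concludes. The proofs are in the Appendices.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\Rightarrow$ for weak convergence, $[\cdot]$ for the integer part and $C$ for a generic constant. Integrals run over $[0,1]$ unless indicated. The $j$th coefficient of a power series $P(z)$ is $P_j$ or $[P]_j$, and $|P|^2=\sum_{j=0}^T\|P_j\|^2$. We define $P^*$ by
$$P(z)=P(1)z+(1-z)P^*(z),$$
so that $P_0^*=P_0$.

## 2 The Model

We observe $y_t\in\mathbb R^n$ and $x_t\in\mathbb R^m$ for $t=1,\dots,T$, where
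$$y_t=\mu_y(t)+Bx_t+Z_t'\theta+u_t,\qquad x_t=\mu_x(t)+x_t^\circ .\tag{2.1}$$
Here $Z_t=Z(x_t)$, and $Z(\cdot)$ is a known $p\times n$ matrix of polynomials of degree at most $s$ without constant or linear terms. We require $Z(\cdot)'\delta\not\equiv0$ for $\delta\ne0$. Cross products, exclusion restrictions and pooled coefficients are all permitted.

The trends $\mu_y$ and $\mu_x$ are unknown polynomials of degree at most $d$ and $d/s$, so the regressors may drift if $d\ge s$. No bounds are placed on $\theta$, $B$, $\mu_y$ or $\mu_x$. The integers $n,m,p,s,d$ are fixed. The parameter of interest is $\theta$.

Let $k=n+m$, and partition $I_k=[J,K]$ into its first $n$ and last $m$ columns. The vector $Y_t=[u_t',x_t^{\circ\prime}]'$ is zero for $t\le0$ and satisfies
$$A(L)Y_t=\Sigma^{1/2}(\zeta_t+\iota_t),\qquad \zeta_t=[e_t',\varepsilon_t']',\qquad t\ge1,\tag{2.2}$$
with $A(z)=\sum_{j\ge0}A_jz^j$. We use the block Cholesky normalization
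$$A_0=I_k-J\Gamma K',\qquad \Sigma=\operatorname{diag}[\Sigma_e,\Sigma_\varepsilon].$$
The matrix $\Gamma$ measures endogeneity, and the nonrandom $\iota_t$ represent unknown starting values. The filter that acts on the errors is $F(z)=A(z)J$, with $F_0=J$.

**Example 1.** The seemingly unrelated system of Lin and Reuvers (2019) has $m=n$, the powers $x_{it}^2,\dots,x_{it}^{s_i}$ in equation $i$, and
$$A(z)=\begin{bmatrix}\mathcal A(z)&-\Gamma(1-z)\mathcal D(z)\\0&(1-z)\mathcal D(z)\end{bmatrix}.$$
They take both $\mathcal A$ and $\mathcal D$ to be stable. We allow $\det\mathcal A$ to have zeros of any multiplicity on or near the unit circle. Model (2.2) also allows feedback from $u_t$ to $x_t$.

## 3 Asymptotic Theory

All parameters and the law of $\zeta_t$ may depend on $T$. Fix $M<\infty$, $\rho\in(0,1)$ and $\nu>0$.

**Assumption 1 (Innovations).** *The $\zeta_t$ are i.i.d. with $E\varepsilon_t=0$, $E\varepsilon_t\varepsilon_t'=I_m$, $E(e_t\mid\varepsilon_t)=0$, $E(e_te_t'\mid\varepsilon_t)=I_n$ and $E\|\zeta_t\|^{4+\nu}\le M$.*

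**Assumption 2 (Dynamics).**

*(a) $\|A_j\|\le M\rho^j$, $\|\iota_j\|\le M\rho^j$, and the eigenvalues of $\Sigma$ lie in $[1/M,M]$.*

*(b) $\det A(z)\neq0$ for $|z|<e^{-M/T}$.*

*(c) The series $V(z)=(1-z)K'A(z)^{-1}$ satisfies $\|V_j\|\le M(\rho^j+T^{-1}e^{Mj/T})$, and the $m$ singular values of $\sum_{j\le\sqrt T}V_j$ are at least $1/M$.*

The $V_j$ are the impulse responses of $\Delta x_t$. Part (c) thus says that the regressors have exact or local unit roots and are not cointegrated among themselves. It places no such restriction on the errors.

**Assumption 3 (Lag Order).** *The fitted lag order $q\ge1$ satisfies $q=T^{o(1)}$. Either $q/\log T\to\infty$, or $A_j=0$ and $\iota_j=0$ for all $j>q$.*

Let $\mathcal P_T(M,\rho)$ be the set of models that satisfy Assumptions 1–3.

### 3.1 Infeasible GLS

Let $d_t=[1,t/T,\dots,(t/T)^d]'$. With $F$ cut off at lag $q$, equations (2.1)–(2.2) give the $k$-equation regression
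$$F(L)y_t+Kx_t=[F(L)Z_t']\theta+\text{controls}+\text{error},\qquad t=q+1,\dots,T.\tag{3.1}$$
The *basic controls* are $d_t,x_{t-1},\dots,x_{t-q}$ in every equation, together with $x_t$ in the first $n$ equations. Controls always have unrestricted, equation-specific coefficients.

Add $u_{t-1},\dots,u_{t-q}$ to the controls in every equation. These account for the fact that $F$ is unknown in practice. Estimate the system by GLS with weight $\Sigma^{-1}$. Call the estimator $\hat\theta_{inf}$, and let $\Phi_{inf}$ be the $\theta$-block of the inverse of the weighted moment matrix.

To describe the convergence rates, let $X_t=T^{-1/2}x_t^\circ$. Let $\varphi(r,x)$ list the monomials $r^ix^\gamma$ with $0\le i\le d$, $1\le|\gamma|\le s$ and $i+|\gamma|\ge2$. Put $\varphi_t=\varphi(t/T,X_t)$. Expanding $Z$ around $\mu_x(t)$ gives
$$Z_t'\delta=H(\delta)\varphi_t+B(\delta)x_t^\circ+\text{a polynomial in $t$ of degree at most }d,\tag{3.2}$$
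with nonrandom linear maps $H(\cdot)$ and $B(\cdot)$. The terms of highest degree in $x$ show that $H(\cdot)$ is injective. Define a norm and a positive definite scaling matrix $G_T$ by
$$|H|_T^2=T\|F(1)H\|^2+\|H\|^2,\qquad \delta'G_T^{-2}\delta=|\delta|_T^2:=|H(\delta)|_T^2.\tag{3.3}$$

**Theorem 1 (Mixed Normality along All Sequences).** *Every sequence of models $\mathbb P_T\in\mathcal P_T(M,\rho)$ with $T\to\infty$ has a subsequence along which*
$$\Big(G_T^{-1}(\hat\theta_{inf}-\theta),\;G_T\Phi_{inf}^{-1}G_T\Big)\Rightarrow\big(\mathcal I^{-1/2}\mathcal N,\;\mathcal I\big).$$
*The matrix $\mathcal I$, given in (A.7), is almost surely positive definite, and $\mathcal N\sim N(0,I_p)$ is independent of $\mathcal I$.*

In Example 1 with $\mu_x=0$, the coefficient of $x_{it}^j$ is estimated at the rate
$$T^{j/2}\big(1+T\|\operatorname{col}_i\mathcal A(1)\|^2\big)^{1/2}.$$
The rate is never below $T^{j/2}$, however strongly the errors are integrated.

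**Example 2.** Let $n=m=1$, $Z_t=x_t^2$, $\mu_x=0$, $\Delta x_t=\varepsilon_t$ and $u_t=\lambda_Tu_{t-1}+\Gamma\varepsilon_t+e_t$ with $\lambda_T\in[-1,1]$. Then $G_T^{-2}=T^3(1-\lambda_T)^2+T^2$. If $T^3(1-\lambda_T)^2G_T^2\to c\in[0,1]$, then
$$\mathcal I=c\int\big[(X^2)^\perp\big]^2+4(1-c)\int\Big(X-\int X\Big)^2 .$$
Here $X$ is a standard Brownian motion, and $(X^2)^\perp$ is the $L^2$ residual of $X^2$ on $1,r,\dots,r^d$ and $X$. Fully modified standard errors account for the first term only. The second matters as soon as $1-\lambda_T$ is of order $T^{-1/2}$, far outside the usual local-to-unity region.

**Example 3.** In Example 1, let $\mu_x=0$, and let the parameters be fixed with $\mathcal A$ and $\mathcal D$ stable. The limit in Theorem 1 is then that of the FM-SUR estimator of Wagner et al. (2020), with the trends and all of $x_t$ partialled out of every equation. For $n=1$ it is the common limit of fully modified OLS and GLS. In a single equation, robustness is therefore free when cointegration holds.

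### 3.2 Estimation of the Filter and Feasible GLS

Static least squares residuals are a poor basis for estimating the filter when the regression is spurious. We proceed as follows.

**Step 1.** Regress $y_t$ on $d_t$, $x_t$, the entries of $Z_t$, and $q$ lags of $y_t$, $x_t$ and the entries of $Z_t$. Regress $x_t$ on $d_t$ and the same lags. Redundant entries of $Z_t$ are dropped. Let $-\tilde F_j$ be the stacked $k\times n$ coefficient on $y_{t-j}$, and set $\tilde F_0=J$. Let $\tilde\Sigma$ be block diagonal, with the two residual covariance matrices as its blocks.

**Step 2.** Estimate (3.1) with $\tilde F$ in place of $F$, weight $\tilde\Sigma^{-1}$ and the basic controls. Call the result $\tilde\theta$.

**Step 3.** Repeat Step 2 after adding lags $1,\dots,q$ of $y_t-Z_t'\tilde\theta$ to the controls in every equation. Call the result $\hat\theta$, and let $\hat\Phi$ be the $\theta$-block of the inverse of the weighted moment matrix.

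The ingredients are classical. Steps 1 and 2 follow Durbin (1960); see Moriya and Noda (2026) for stationary systems. Step 3 is the residual adjustment of Hatanaka (1974). What is new is their behaviour over $\mathcal P_T$.

**Theorem 2 (Feasible and Infeasible GLS Are Equivalent).** *For every $\kappa>0$, uniformly over $\mathcal P_T(M,\rho)$,*
$$\sum_{j\le q}\|\tilde F_j-F_j\|+\|\tilde\Sigma-\Sigma\|=O_p(T^{-1/2+\kappa}),$$
$$\|G_T^{-1}(\hat\theta-\hat\theta_{inf})\|+\|G_T(\hat\Phi^{-1}-\Phi_{inf}^{-1})G_T\|=O_p(T^{-1/4+\kappa}).$$

### 3.3 Uniform Inference

For a matrix $R$ of full row rank, let
$$\mathcal W_R=(R\hat\theta-R\theta)'(R\hat\Phi R')^{-1}(R\hat\theta-R\theta).$$

**Theorem 3 (Uniform Chi-Square Limit).** *As $T\to\infty$,*
$$\sup_{\mathbb P\in\mathcal P_T(M,\rho)}\ \sup_R\ \sup_{c\ge0}\ \Big|\mathbb P(\mathcal W_R\le c)-\Pr\big(\chi^2_{\operatorname{rank}R}\le c\big)\Big|\to0 .$$

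The user does not need to know $G_T$, and $R$ may combine coefficients that converge at different rates. The theorem covers tests of linearity, of a quadratic against a cubic, and of equal curvature across equations. By test inversion it also gives confidence sets for the inflection point of a cubic.

**Remark 1.** The result cannot extend to $B$. In Example 2 with $\lambda_T=1$, the pairs $(B,\Gamma)$ and $(B+c,\Gamma-c)$ generate the same data for every $c$. Hence neither $B$ nor the turning point $-B/(2\theta)$ is identified. In this model, cointegration is needed to locate the peak of a Kuznets curve, but not to measure its curvature.

### 3.4 Efficiency

A loss function $\mathcal L:\mathbb R^p\to[0,\infty)$ is bowl-shaped if its sublevel sets are convex and symmetric about zero.

**Theorem 4 (Local Asymptotic Minimaxity).** *Let $\mathbb P_T\in\mathcal P_T(M,\rho)$ have Gaussian innovations. The subsequence in Theorem 1 can be chosen so that the following holds. There are Gaussian models $\mathbb P_{T,\gamma}$, indexed by a vector $\gamma=(b,E)$ of fixed dimension, with $\mathbb P_{T,0}=\mathbb P_T$ and coefficient $\theta_\gamma=\theta+G_Tb$, such that:*

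*(a) For bounded $\gamma$, the models are contiguous to $\mathbb P_T$ and eventually belong to $\mathcal P_T(M',\rho')$ for some $M'<\infty$ and $\rho'<1$.*

*(b) For every estimator $\check\theta$ and every bounded, continuous, bowl-shaped $\mathcal L$,*
$$\lim_{c\to\infty}\liminf_{T\to\infty}\sup_{\|\gamma\|\le c}E_{T,\gamma}\,\mathcal L\big(G_T^{-1}(\check\theta-\theta_\gamma)\big)\ge E\,\mathcal L(\mathcal I^{-1/2}\mathcal N).$$

*(c) For $\check\theta=\hat\theta$ and every $c$, the supremum in (b) converges to the right-hand side.*

The competitor $\check\theta$ may be designed for the particular sequence $\mathbb P_T$, and need not be valid anywhere else.

## 4 Conclusion

The nonlinear part of a polynomial regression on integrated variables can be estimated efficiently, and tested with standard critical values, without knowing whether the regression cointegrates.

The results have limits. We assume geometrically decaying VAR coefficients and two conditional moment restrictions, which is more than Lin and Reuvers (2019) need for stationary errors. The efficiency bound is Gaussian, and it refers to the model with unrestricted VAR coefficients, linear terms and trends. A researcher who is sure of cointegration may gain from imposing exclusion restrictions on $B$. All results are asymptotic, and we have not examined finite sample accuracy.

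## Appendix A: Proofs of Main Theorems

Fix a sequence of models. We pass to subsequences freely. Rescaling $y_t$ by $\Sigma_e^{-1/2}$ and $x_t$ by $\Sigma_\varepsilon^{-1/2}$ leaves the estimators of $\theta$ unchanged, enlarges $M$ by a bounded factor, and replaces $|\cdot|_T$ by a uniformly equivalent norm. We therefore take $\Sigma=I_k$.

Put $\bar\zeta_t=\zeta_t+\iota_t$, $v_t=\Delta x_t^\circ=V(L)\bar\zeta_t$ and $\ell=q+\lceil\log^2T\rceil$. Both $\zeta_t$ and $\iota_t$ are zero for $t\le0$. We write $U\prec U'$ if $\|U\|\le O_p(T^\kappa)U'$ for every $\kappa>0$. Thus $\ell\prec1$. When a bound involves free coefficients, its random factor does not depend on them.

For sequences indexed by $q<t\le T$, let $\langle f,g\rangle=\sum_tf_t'g_t$ and $\|f\|^2=\langle f,f\rangle$. Orthogonal projection on a space $\mathcal U$ is written $\Pi_{\mathcal U}$.

Call an $\mathbb R^k$-valued sequence *nonanticipating* if $K'f_t$ depends only on $\{\zeta_i\}_{i<t}$, and $J'f_t$ only on these and $\varepsilon_t$. By Assumption 1, $\langle f,\zeta\rangle$ is then a sum of two martingales with total predictable variation $\|f\|^2$. For a family of such sequences and constants $c_T$, Lenglart's inequality gives
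$$\sum_i\|f^{(i)}\|^2=O_p(c_T)\quad\text{implies}\quad\sum_i\langle f^{(i)},\zeta\rangle^2=O_p(c_T).\tag{A.1}$$

**Slow and fast roots.** We may assume that $A(z)$ converges locally uniformly on $|z|<1/\rho$. The limit has determinant one at zero. Choose $R_0\in(1,1/\rho)$ such that this determinant has no zero on $|z|=R_0$. For large $T$, $A^{-1}$ is uniformly bounded on that circle. By Hurwitz's theorem, $\det A$ has a fixed number $N$ of zeros $1/\lambda_i$ inside it, counted with multiplicity. They satisfy $|\lambda_i|\le e^{M/T}$.

We may assume that each root is either *slow*, meaning that $T(\lambda_i-1)$ converges, or *fast*, meaning that $T|\lambda_i-1|\to\infty$. Seasonal unit roots count as fast. Let $\pi_s$ and $\pi_f$ be the real polynomials $\prod(1-\lambda_iz)$ over the two groups.

Let $\mathcal S$ be the space of two-sided sequences of real $1\times k$ vectors that solve
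$$\pi_s(L)a_j=0,\qquad\sum_{l\ge0}a_{j-l}A_l=0,\qquad j\in\mathbb Z .$$
Its dimension is at most $kN$ and may be taken constant. From now on, $a_j$ stacks as rows a basis of $\mathcal S$ with $T^{-1}\sum_{j=0}^Ta_ja_j'=I$. By Lemma 4(c) in Appendix B,
$$\|a_j\|+T\|\Delta a_j\|\le Ce^{C|j|/T},\tag{A.2}$$
and $a_{[rT]}$ converges uniformly to an analytic function $a_\infty(r)$ with $\int a_\infty a_\infty'=I$.

Let the column $a^f_j$ stack a basis of the real scalar solutions of $\pi_f(L)a^f_j=0$, with $\sum_{j=0}^Ta_j^fa_j^{f\prime}=I$. Define
$$a(z)=\sum_{j\ge1}a_jz^j,\qquad S_t=T^{-1/2}a(L)\bar\zeta_t,\qquad o_t=\sum_{j\ge0}a_j^f\otimes\zeta_{t-\ell-1-j}.$$

**Lemma 1.**

*(a) $\|a_jA(1)\|\le CT^{-1}e^{Cj/T}$ for $j\ge0$.*

*(b) The series $P^S(z)=a(z)A(z)$ has $P_0^S=0$ and $\|P_j^S\|\le C\rho^j$. It has degree at most $q$ if $A$ does.*

*(c) Let $P$ be a matrix polynomial of degree at most $q'$, and let $\psi=PA^{-1}$. Then $\psi_j=\psi_j^s+\psi_j^f+\psi_j^0$, with each term linear in $P$. The rows of $\psi^s$ lie in $\mathcal S$, $\pi_f(L)\psi^f=0$, and $\|\psi_j^0\|\le C|P|R_0^{q'-j}$.*

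*Proof.* **(a)** We have $a_jA(1)=\sum_l(a_j-a_{j-l})A_l$. Now apply (A.2).

**(b)** We have $P_j^S=\sum_{l<j}a_{j-l}A_l=-\sum_{l\ge j}a_{j-l}A_l$. Again apply (A.2).

**(c)** Start from $\psi_j=(2\pi \mathrm i)^{-1}\oint P(z)A(z)^{-1}z^{-j-1}dz$ around a small circle, and move the contour to $|z|=R_0$. Let $\psi^0_j$ be the new integral. Let $-\psi_j^s$ and $-\psi_j^f$ be the sums of the residues at the slow and fast zeros, which are defined for all $j\in\mathbb Z$. The order of each pole is at most the multiplicity of the zero, so $\pi_s$ and $\pi_f$ annihilate these sequences. Finally, $-\sum_l\psi^s_{j-l}A_l$ is a sum of residues of $P(z)z^{-j-1}$ at nonzero points, and so it vanishes. ∎

Lemma 1(c) with $P=I_k$ and Lemma 4(a) show that $E\|Y_t\|^2\le T^C$ for $t\le T$. By Assumption 3, cutting off $A$, $F$ or $P^S$ at lag $q$ therefore causes errors that are $O_p(T^{-c})$ for every $c$. These errors are only ever multiplied by powers of $T$, and we omit them.

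**The regressor spaces.** We use three nested spaces $\mathcal X\subset\mathcal U\subset\mathcal V$ of $\mathbb R^k$-valued sequences.

- $\mathcal U$ consists of all $f_t=P(L)Y_t+\tau d_t$, where $P$ has degree at most $q$ and $P_0=J\Gamma_1K'$ for some $\Gamma_1$. It is the control space of the infeasible estimator.
- $\mathcal X$ consists of those $f$ with $P(z)J=0$. It is the space of basic controls.
- $\mathcal V$ consists of all $f_t+Q(L)\varphi_t$, where $f\in\mathcal U$, $Q$ has degree at most $q$, and $K'Q_0=0$.

By Lemma 1(b), $\mathcal U$ contains every linear transformation of $g_t=[d_t',S_t']'$.

For $f\in\mathcal U$, let $\psi=PA^{-1}$. Define $c_S$, $c_o$ and $c_0,\dots,c_\ell$ by
$$\psi_j^s=T^{-1/2}c_Sa_j,\qquad\psi^f_{j+\ell+1}=c_o(a_j^f\otimes I_k),\qquad c_l=\psi_l-\psi_l^s1\{l\ge1\}.$$
The collection $c=(\tau,c_S,c_o,c_0,\dots,c_\ell)$ is a nonrandom linear function of $(P,\tau)$. Put $|f|_*=\sqrt T\|c\|$. We have $P=\psi A$, and $\psi_j^0$ is negligible for $j>\ell$. Hence $|P|\le C|\psi|\le C\|c\|$, and
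$$f_t=\tau d_t+c_SS_t+c_oo_t+\sum_{l=0}^\ell c_l\zeta_{t-l}+\mathrm{rem}_t,\qquad\|\mathrm{rem}\|=O_p(T^{-1/2})|f|_* .\tag{A.3}$$
The remainder collects the contributions of $\psi^0$ and of the summable sequence $\iota_t$.

Let $\chi(r,x)$ list the monomials $r^ix^\gamma$ with $i\le d$ and $|\gamma|\le s-1$, starting with $\chi_0=1$. Write the Jacobian of $\varphi$ in $x$ as $\nabla\varphi=\sum_\beta\chi_\beta D_\beta$, with constant matrices $D_\beta$. No nonzero combination of the entries of $\varphi$ has a constant Jacobian, so
$$H\mapsto(HD_\beta)_{\beta\ne0}\ \text{ is injective.}\tag{A.4}$$
Finally, put
$$\bar g_t=[g_t',\varphi_{t-1}']',\qquad\chi_t=\chi\big((t-\ell-1)/T,X_{t-\ell-1}\big),\qquad h_t=\chi_t\otimes[\zeta_t',\dots,\zeta_{t-\ell}']' .$$
The next lemma is proved in Appendix B.

**Lemma 2 (Sample Moments).**

*(a) $\big(T^{-1/2}\sum_{t\le rT}\zeta_t,\,S_{[rT]},\,X_{[rT]}\big)\Rightarrow(W,S,X)$. Here $W$ is a standard Brownian motion, $S(r)=\int_0^ra_\infty(r-u)\,dW(u)$, and $X$ is a nonrandom linear transformation of $S$. The limits of $T^{-1}\sum\bar g_t\bar g_t'$ and $T^{-1}\sum\chi_t\chi_t'$ are almost surely positive definite.*

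*(b) $T^{-1}\sum o_to_t'$ and its inverse are $O_p(1)$, and $T^{-1}\sum o_t\bar g_t'=o_p(1)$.*

*(c) $T^{-1}\sum h_t[\bar g_t',o_t']\prec T^{-1/2}$ and $T^{-1}\sum(h_th_t'-\chi_t\chi_t'\otimes I)\prec T^{-1/2}$.*

It follows that the sample moment matrix of $(\bar g_t,o_t,h_t)$ and its inverse are $O_p(1)$ in operator norm. By (A.3), $\|f\|$ and $|f|_*$ agree on $\mathcal U$ up to $O_p(1)$ factors.

**Lemma 3 (Filtered Monomials).** *Let $f=P(L)Y+\tau d\in\mathcal U$, and let $Q$ have degree at most $q$ with $K'Q_0=0$.*

*(a) With a nonanticipating remainder satisfying $\|\mathrm{rem}\|\prec T^{-1/2}|Q^*|$,*
$$Q(L)\varphi_t=Q(1)\varphi_{t-1}+T^{-1/2}\sum_\beta\chi_{\beta,t}\sum_{l=0}^\ell[Q^*D_\beta V]_l\,\zeta_{t-l}+\mathrm{rem}_t .$$

*(b) $|f|_*+\sqrt T\|Q(1)\|+|Q^*|\prec\|f+Q(L)\varphi\|$.*

*(c) $\|\Pi_{\mathcal V}\zeta\|\prec1$.*

*(d) $\|P(L)JH\varphi\|\prec T^{-1/4}|f|_*\,|H|_T$ for all $H$.*

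*Proof.* **(a)** We have
$$Q(L)\varphi_t=Q(1)\varphi_{t-1}+\sum_{j<q}Q_j^*\Delta\varphi_{t-j}.$$
Since $\max_t\|X_t\|=O_p(1)$, Taylor's theorem gives, uniformly in $t$ and $j<q$,
$$\Big\|\Delta\varphi_{t-j}-T^{-1/2}\sum_\beta\chi_{\beta,t}D_\beta v_{t-j}\Big\|\le O_p(\ell/T)\Big(1+\sum_{i=0}^\ell\|v_{t-i}\|^2\Big).$$
The $v_t$ have bounded fourth moments, so this sequence has norm $\prec T^{-1/2}$.

Next replace $v_{t-j}$ by $\sum_{i\le\ell-j}V_i\zeta_{t-j-i}$. By Assumption 2(c), the difference consists of a term with variance $O(1/T)$ and a nonrandom sequence of bounded norm. After multiplication by $T^{-1/2}$, it too has norm $\prec T^{-1/2}$. The remainder is nonanticipating because $V_0=K'$ and $K'Q_0^*=0$.

**(b)** By (A.3) and (a), $f+Q(L)\varphi$ is a linear combination of $(\bar g,o,h)$, up to an error $\prec T^{-1/2}(|f|_*+|Q^*|)$. Let $\bar c$ be its coefficient array. The coefficient on $\varphi_{t-1}$ is $Q(1)$. For $\beta\ne0$, the coefficient on $\chi_{\beta,t}\zeta_{t-l}$ is $T^{-1/2}[Q^*D_\beta V]_l$. Now
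$$(1-z)Q^*(z)D_\beta K'=[Q^*(z)D_\beta V(z)]A(z),$$
and the left side has degree at most $q\le\ell$. With (A.4), this gives $|Q^*|\le Cq\sqrt T\|\bar c\|$.

The remaining coefficients equal $c$, except that $T^{-1/2}[Q^*D_0V]_l$ is added to $c_l$. So the left side of (b) is at most $Cq\sqrt T\|\bar c\|$. Lemma 2 bounds $\sqrt T\|\bar c\|$ by $O_p(1)$ times the norm of the linear combination. The error term can be absorbed in the left side.

**(c)** Take a nonrandom $|\cdot|_*$-orthonormal basis of $\mathcal U$. Add the entries of $T^{-1/2}\varphi_{t-1}$ and of $\Delta\varphi_{t-j}$ for $j<q$, placed in each permitted equation. These $T^{o(1)}$ nonanticipating sequences span $\mathcal V$, and their squared norms sum to a quantity $\prec1$. By (A.1) and (b), $\langle g,\zeta\rangle\prec\|g\|$ for all $g\in\mathcal V$.

**(d)** Divide $P=\psi A$ by $1-z$ and compare coefficients. For $j\ge q$,
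$$P(1)=\Big(\sum_{i<j}\psi_i\Big)A(1)+[\psi A^*]_j .$$
Since $|\psi A^*|\le C|\psi|$, some $j\in[\sqrt T,2\sqrt T]$ has $\|[\psi A^*]_j\|\le CT^{-1/4}|\psi|$. For this $j$,
$$\|P(1)JH\|\le C|\psi|\big(T^{1/4}\|F(1)H\|+T^{-1/4}\|H\|\big)\le CT^{-1/4}|\psi|\,|H|_T .$$
Also $\|P(L)JH\varphi\|\prec\sqrt T\|P(1)JH\|+|P|\,\|H\|$. The claim follows from $|P|\le C|\psi|\le CT^{-1/2}|f|_*$. ∎

**Proof of Theorem 1.** Put $\xi(\delta)=F(L)H(\delta)\varphi$. By (2.2) and (3.2), the dependent variable in (3.1) equals $\xi(\theta)+\zeta$ modulo $\mathcal X$. Likewise, $F(L)Z'\delta$ equals $\xi(\delta)$ modulo $\mathcal X$. Let
$$H_i=H(\operatorname{col}_iG_T),\qquad\alpha_i=\sqrt TF(1)H_i,\qquad\xi_i=F(L)H_i\varphi,\qquad i=1,\dots,p.$$
By the Frisch–Waugh theorem, $G_T\Phi_{inf}^{-1}G_T=\mathcal I_T$ and $G_T^{-1}(\hat\theta_{inf}-\theta)=\mathcal I_T^{-1}\mathcal Z_T$, where
$$\mathcal I_{T,ij}=\langle\xi_i-\Pi_{\mathcal U}\xi_i,\xi_j\rangle,\qquad\mathcal Z_{T,i}=\langle\xi_i-\Pi_{\mathcal U}\xi_i,\zeta\rangle .$$
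By (3.3), the $H_i$ and $\alpha_i$ are bounded. We may assume that they converge, and we use the same symbols for their limits. The limiting pairs $(\alpha_i,H_i)$ are linearly independent.

*Step 1: an explicit residual.* Let $\hat Cg_t$ be the least squares fit of $\varphi_{t-1}$ on $g_t$, with residual $\varphi_t^\perp$. Let $\bar\chi_\beta$ be the sample mean of $\chi_{\beta,t}$, and let $\bar D=\sum_\beta\bar\chi_\beta D_\beta$. Define
$$\xi_{i,t}^\perp=\xi_{i,t}-T^{-1/2}\alpha_i\hat Cg_t-T^{-1/2}F^*(L)H_i\bar Dv_t .\tag{A.5}$$
Both subtracted terms lie in $\mathcal U$. For an $n\times m$ matrix $E$, put $\eta_t(E)=\sum_{l\le\ell}[F^*EV]_l\zeta_{t-l}$. Lemma 3(a) and (A.1) give
$$\xi_{i,t}^\perp=T^{-1/2}\Big[\alpha_i\varphi_t^\perp+\sum_\beta(\chi_{\beta,t}-\bar\chi_\beta)\,\eta_t(H_iD_\beta)\Big]+\mathrm{rem}_t,\tag{A.6}$$
where $\|\mathrm{rem}\|+|\langle\mathrm{rem},\zeta\rangle|\prec T^{-1/2}$.

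*Step 2: the rest of the projection is negligible.* The sequence $\varphi^\perp$ is orthogonal to $g$, and $\chi_{\beta,t}-\bar\chi_\beta$ has sample mean zero. So (A.3), (A.6) and Lemma 2 give, for all $f\in\mathcal U$ and $\kappa>0$,
$$|\langle\xi_i^\perp,f\rangle|\le o_p(1)\sqrt T\|c_o\|+O_p(T^{-1/2+\kappa})|f|_* .$$
In particular, $\|\Pi_{\mathcal U}\xi_i^\perp\|=o_p(1)$.

The score needs more care, because $\|\Pi_{\mathcal U}\zeta\|$ may diverge with $q$. Let $\mathcal U_2\subset\mathcal U$ be the subspace on which $\tau$, $c_S$ and $c_o$ vanish. Let $\mathcal U_1$ be its $|\cdot|_*$-orthogonal complement. Then $\mathcal U_1$ has bounded dimension and a nonrandom coefficient space. For $f_1\in\mathcal U_1$ and $f_2\in\mathcal U_2$, (A.1) and Lemma 2(c) give
$$\langle f_1,\zeta\rangle=O_p(1)|f_1|_*,\qquad\langle f_1,f_2\rangle\prec T^{-1/2}|f_1|_*|f_2|_* .$$
Write $\Pi_{\mathcal U}\zeta=f_1+f_2$. By Lemma 3(c), $|f_2|_*\prec1$. Hence
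$$\|f_1\|^2=\langle f_1,\zeta\rangle-\langle f_1,f_2\rangle=O_p(1)|f_1|_*,$$
so $|f_1|_*=O_p(1)$. Thus $\Pi_{\mathcal U}\zeta$ has $\sqrt T\|c_o\|=O_p(1)$, and $\langle\xi_i^\perp,\Pi_{\mathcal U}\zeta\rangle=o_p(1)$. We conclude that
$$\mathcal I_{T,ij}=\langle\xi_i^\perp,\xi_j^\perp\rangle+o_p(1),\qquad\mathcal Z_{T,i}=\langle\xi_i^\perp,\zeta\rangle+o_p(1).$$

*Step 3: the limit.* For $l\le\ell$, the coefficients $[F^*EV]_l$ converge and are bounded by $C\|E\|((l+1)\rho^l+1/T)$. Hence the limit
$$\omega(E,\tilde E)=\lim_T\sum_{l\le\ell}\operatorname{tr}\big([F^*EV]_l'\,[F^*\tilde EV]_l\big)$$
exists. Since $[F^*EV]_0=JEK'$, we have $\omega(E,E)\ge\|E\|^2$.

Write $\eta_t(E)'\zeta_t=e_t'E\varepsilon_t+\eta_t^-(E)'\zeta_t$, where $\eta_t^-$ contains the lags $l\ge1$. By Assumption 1, $e_t'E\varepsilon_t$ has mean zero and is uncorrelated with $\zeta_t$. So $\eta_t(E)'\zeta_t$ is a martingale difference. Its conditional covariance with $\eta_t(\tilde E)'\zeta_t$ is $\operatorname{tr}(E'\tilde E)+\eta_t^-(E)'\eta_t^-(\tilde E)$, and that with $\zeta_t$ is $\eta_t^-(E)$. The time averages of these covariances converge to $\omega(E,\tilde E)$ and $0$. Moments of order $2+\nu/2$ are bounded.

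The martingale functional central limit theorem now gives, jointly with Lemma 2(a),
$$T^{-1/2}\sum_{t\le rT}\eta_t(E)'\zeta_t\Rightarrow\operatorname{tr}\big(E'W^\dagger(r)\big).$$
Here $W^\dagger$ is an $n\times m$ Brownian motion with covariance form $\omega$, independent of $W$.

Stochastic integrals converge when the adapted integrands and the integrators converge jointly, and the integrators are martingales with bounded variance (Kurtz and Protter, 1991, Theorem 2.2). Let $\varphi^\perp(r)$ be the $L^2$ residual of $\varphi(r,X(r))$ on $1,r,\dots,r^d$ and $S(r)$. Let $D^\perp(r)$ be $\nabla\varphi(r,X(r))$ minus its integral. By (A.6) and Lemma 2(c), $(\mathcal Z_T,\mathcal I_T)\Rightarrow(\mathcal Z,\mathcal I)$, where
$$\begin{aligned}\mathcal Z_i&=\int(\alpha_i\varphi^\perp)'dW+\int\operatorname{tr}\big[(H_iD^\perp)'dW^\dagger\big],\\ \mathcal I_{ij}&=\int(\alpha_i\varphi^\perp)'(\alpha_j\varphi^\perp)\,dr+\int\omega(H_iD^\perp,H_jD^\perp)\,dr .\end{aligned}\tag{A.7}$$
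As usual, the projection coefficients are taken outside the stochastic integrals.

Suppose that $b'\mathcal Ib=0$. Lemma 2(a) gives $\sum b_i\alpha_i=0$, and together with (A.4) it gives $\sum b_iH_i=0$. So $b=0$, and $\mathcal I$ is positive definite.

*Step 4: mixed normality.* By Lemma 1(a), for $0\le j\le T$,
$$\|a_j\alpha_i\|=\sqrt T\,\|a_jA(1)JH_i\|\le CT^{-1/2}.$$
In the limit, $a_\infty(r)\alpha_i=0$. Let $\Pi_\alpha$ be the orthogonal projection of $\mathbb R^k$ on the span of all columns of the limiting $\alpha_i$. Then $S$ is a function of $(I-\Pi_\alpha)W$, and hence so are $X$, $\varphi^\perp$, $D^\perp$ and $\mathcal I$. The integrators in (A.7) are $\Pi_\alpha W$ and $W^\dagger$. These are independent of each other and of $(I-\Pi_\alpha)W$. Conditionally on the latter, $\mathcal Z\sim N(0,\mathcal I)$. ∎

**Proof of Theorem 2.** Since $\kappa$ is arbitrary, it suffices to prove the bounds along the subsequence constructed above. Lemma 3(b) with $Q=FH(\delta)$ gives
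$$|\delta|_T+|f|_*\prec\|\xi(\delta)+f\|,\qquad f\in\mathcal U.\tag{A.8}$$

*Step 1.* The regressors span a space between $\mathcal U$ and $\mathcal V$. The dependent variable $Jy+Kx$ differs from $\zeta$ by an element of that space. By Lemma 3(c), the residual $\tilde\zeta$ satisfies $\|\tilde\zeta-\zeta\|\prec1$. Hence $\tilde\Sigma-I\prec T^{-1/2}$.

Substituting (2.1) and (3.2) into the residual shows that $\tilde\zeta-\zeta=\tilde f+Q(L)\varphi$ for some $Q$, where
$$\tilde f=\tilde P(L)Y+\tilde\tau d\in\mathcal U,\qquad\tilde PJ=\tilde F-F.$$
Lemma 3(b) gives $|\tilde f|_*\prec1$, so $|\tilde P|\prec T^{-1/2}$. This proves the first assertion. Put $\tilde\xi(\delta)=\tilde F(L)H(\delta)\varphi$. By Lemma 3(d),
$$\|\tilde\xi(\delta)-\xi(\delta)\|\prec T^{-1/4}|\delta|_T .\tag{A.9}$$

*Step 2.* Modulo $\mathcal X$, the dependent variable in Steps 2 and 3 is $\tilde\xi(\theta)+\zeta+\tilde f$. All regressors lie in $\mathcal V$, and multiplication by the block diagonal matrix $\tilde\Sigma^{-1}$ preserves $\mathcal V$. We may therefore replace $\zeta$ by $\Pi_{\mathcal V}\zeta$.

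The fitted value of $\Pi_{\mathcal V}\zeta+\tilde f$ in Step 2 has norm $\prec1$. It equals $\tilde\xi(\tilde\theta-\theta)$ plus an element of $\mathcal X$. By (A.8) and (A.9), $|\tilde\theta-\theta|_T\prec1$.

*Step 3.* Let $\mathcal T=\{\xi(\delta)+f:\delta\in\mathbb R^p,f\in\mathcal U\}$ be the regressor space of the infeasible estimator. The regressor space of Step 3 is $\Lambda\mathcal T$, where, for $f=P(L)Y+\tau d$,
$$\Lambda\big(\xi(\delta)+f\big)=\tilde\xi(\delta)+f-P(L)JH(\tilde\theta-\theta)\varphi .$$
By (A.8), (A.9) and Lemma 3(d), $\|\Lambda g-g\|\prec T^{-1/4}\|g\|$ for all $g\in\mathcal T$.

The term $\Lambda\tilde f$ lies in the control space and does not affect $\hat\theta$. Hence the weighted projection of $\Pi_{\mathcal V}\zeta+(\tilde f-\Lambda\tilde f)$ on $\Lambda\mathcal T$ has the form $\Lambda\hat g$, with $\hat g=\xi(\hat\theta-\theta)+\hat f$ and $\hat f\in\mathcal U$. We have $\|\hat g\|\prec1$ and $\|\tilde f-\Lambda\tilde f\|\prec T^{-1/4}$. The normal equations therefore give
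$$\langle g,\zeta-\hat g\rangle\prec T^{-1/4}\|g\|\qquad\text{for all }g\in\mathcal T .$$
Thus $\|\hat g-\Pi_{\mathcal T}\zeta\|\prec T^{-1/4}$, and (A.8) yields $|\hat\theta-\hat\theta_{inf}|_T\prec T^{-1/4}$.

Finally, $\delta'\hat\Phi^{-1}\delta$ is the minimum over $f\in\mathcal U$ of the squared $\tilde\Sigma^{-1}$-weighted norm of $\Lambda(\xi(\delta)+f)$. Its ratio to $\delta'\Phi_{inf}^{-1}\delta=\min_f\|\xi(\delta)+f\|^2$ is $1+O_p(T^{-1/4+\kappa})$, uniformly in $\delta$. Since $\mathcal I_T=O_p(1)$, the proof is complete. ∎

**Proof of Theorem 3.** Take any sequence $(\mathbb P_T,R_T)$. Write $R_TG_T=N_TO_T$, where $N_T$ is invertible and $O_T$ has orthonormal rows. Pass to a subsequence along which the rank is constant, $O_T\to O$, and Theorem 1 applies. The factor $N_T$ cancels from the Wald statistic. By Theorems 1 and 2,
$$\mathcal W_{R_T}\Rightarrow(O\mathcal I^{-1/2}\mathcal N)'(O\mathcal I^{-1}O')^{-1}(O\mathcal I^{-1/2}\mathcal N).$$
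Given $\mathcal I$, the limit is chi-square with $\operatorname{rank}O$ degrees of freedom. Pólya's theorem gives uniformity in $c$. Every sequence has such a subsequence, so the supremum tends to zero. ∎

**Proof of Theorem 4.** We use the subsequence from the proof of Theorem 1.

*Construction.* Form a matrix $H^\circ$ from columns of $H_1,\dots,H_p$, chosen so that the columns of $\alpha^\circ=\sqrt TF(1)H^\circ$ converge to a basis of the range of $\Pi_\alpha$. The matrix is empty if $\Pi_\alpha=0$. Let $E=(E_1,E_2,E_3)$ be conformable matrices, and put $\delta=G_Tb$.

The model $\mathbb P_{T,\gamma}$ has coefficient $\theta+\delta$ and the same $\Sigma$ and $\mu_x$ as $\mathbb P_T$. By (3.2), we can adjust $B$ and $\mu_y$ so that its error, as a function of the data, is $u_t-H(\delta)\varphi_t-H^\circ E_1d_t$. Its lag polynomial and starting values are
$$A^\gamma=(I-\Upsilon)A,\qquad\Upsilon(z)=T^{-1}\alpha^\circ E_2a(z)+T^{-1/2}F^*(z)E_3V(z),$$
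$$\iota_t^\gamma=\iota_t+\sum_{j\ge t}A_j^\gamma JH^\circ E_1d_{t-j}.$$

*Membership of the class.* Let $\gamma$ be bounded. We have
$$\Upsilon A=T^{-1}\alpha^\circ E_2P^S+T^{-1/2}(1-z)F^*E_3K' .\tag{A.10}$$
By Lemma 1(b), $A^\gamma_0$ has the required form, and Assumptions 2(a) and 3 hold.

For Assumptions 2(b) and 2(c), take $\rho'\in(\rho,1)$ and a large $M_1$. Give power series the norm $\sup_j\|P_j\|/w_j$, where
$$w_j=\rho'^{\,j}(1+j)^{-2}+T^{-1}e^{M_1j/T}(1+j/T)^{-2}.$$
Splitting the convolution at $j/2$ shows that $\sum_{i\le j}w_iw_{j-i}\le Cw_j$. So the norm is submultiplicative up to a constant. The series $T^{-1}a$, $F^*$ and $V$ have bounded norm. By Lemma 1(a), $T^{-1}a\alpha^\circ$ has norm $O(T^{-1/2})$. Hence $\Upsilon$ has bounded norm and $\Upsilon^2$ has norm $O(T^{-1/2})$.

It follows that $(I-\Upsilon)^{-1}=(I+\Upsilon)\sum_{i\ge0}\Upsilon^{2i}$ has bounded norm. This series converges on $|z|\le e^{-M_1/T}$, which gives 2(b). The series $V^\gamma=V(I-\Upsilon)^{-1}$ also has bounded norm, and
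$$\sum_{j\le\sqrt T}\|V_j^\gamma-V_j\|\le C\sum_{j\le\sqrt T}\|\Upsilon_j\|=O(T^{-1/2}).$$
This gives 2(c).

*The likelihood ratio.* In each model, the map from the data to the innovations is triangular with unit Jacobian. By (A.10) and $K'J=0$, the innovations implied by $\mathbb P_{T,\gamma}$ are $\zeta_t-\xi_t^\gamma+\mathrm{rem}_t$, where
$$\xi_t^\gamma=\sum_ib_i\xi_{i,t}+T^{-1/2}\alpha^\circ[E_1,E_2]g_t+T^{-1/2}F^*(L)E_3v_t .$$
The remainder is predictable, and it is $O_p(1/T)$ uniformly in $t$ under $\mathbb P_T$. The first $q$ observations contribute $\sum_{t\le q}\|\xi^\gamma_t\|^2\prec1/T$. Along bounded sequences $\gamma$, therefore,
$$\log\frac{d\mathbb P_{T,\gamma}}{d\mathbb P_T}=\langle\xi^\gamma,\zeta\rangle-\tfrac12\|\xi^\gamma\|^2+o_p(1).$$

Steps 3 and 4 of the proof of Theorem 1 apply to $\xi^\gamma$, since its smooth part again loads on the range of $\Pi_\alpha$. The score vector and the information matrix thus converge to $(\mathcal J^{1/2}\bar{\mathcal N},\mathcal J)$, where $\bar{\mathcal N}$ is standard normal and independent of $\mathcal J$.

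The $E$-block of $\mathcal J$ has the positive definite quadratic form
$$\int\|\alpha^\circ[E_1,E_2]g(r)\|^2dr+\omega(E_3,E_3),$$
where $g(r)$ is the limit of $g_{[rT]}$. The $E$-directions lie in $\mathcal U$, so they are asymptotically orthogonal to each $\xi_i^\perp$. By (A.5), they span $\xi_i-\xi_i^\perp$ up to terms whose norm and score are $o_p(1)$. Partitioned inversion shows that $\mathcal J$ is positive definite and that the $b$-block of $\mathcal J^{-1}$ is $\mathcal I^{-1}$. It also shows that $G_T^{-1}(\hat\theta-\theta)$ converges, jointly with the score, to the $b$-component of $\mathcal J^{-1/2}\bar{\mathcal N}$.

The family is therefore locally asymptotically mixed normal, which implies contiguity. For such a family, the local minimax risk of any estimator of $\gamma$ under a bounded, continuous, bowl-shaped loss is asymptotically at least the expected loss of $\mathcal J^{-1/2}\bar{\mathcal N}$ (Jeganathan, 1983; Le Cam and Yang, 2000, Section 6.6). Applying this to a loss that depends only on $b$ gives (b).

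By Le Cam's third lemma, $G_T^{-1}(\hat\theta-\theta)-b_T\Rightarrow\mathcal I^{-1/2}\mathcal N$ under $\mathbb P_{T,\gamma_T}$ for every convergent sequence $\gamma_T=(b_T,E_T)$. This gives (c). ∎

**Details for Examples 2 and 3.** In Example 3, the elements of $\mathcal S$ are polynomial in $j$. Stability of $\mathcal A$ forces their first block to vanish, and stability of $\mathcal D$ then forces their second block to be constant. So $S$ and $X$ span the same space. Moreover, $H_i\to0$, so only the first terms in (A.7) remain. In the original units their weight matrix is $\mathcal A(1)'\Sigma_e^{-1}\mathcal A(1)$. This is the inverse conditional long-run covariance used by FM-SUR.

In Example 2, $F^*=J$ and $V=K'$, so $\omega(E,E)=E^2$. If $T(1-\lambda_T)\to\infty$, then $S$ is proportional to $X$, as above. If $T(1-\lambda_T)$ is bounded, then $c=0$ and $\alpha_1\to0$. In both cases (A.7) gives the stated formula.

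## Appendix B: Additional Proofs

The next lemma uses characteristic polynomials of powers of the shift, a device also used by Ghai et al. (2020).

**Lemma 4 (Exponential Polynomials).** *Let the real sequence $(a_j)_{j\in\mathbb Z}$ be annihilated by a real polynomial $\prod_i(1-\lambda_iL)$ with at most $N$ factors, where $0<|\lambda_i|\le e^{M/T}$. Put $\|a\|_h^2=\sum_{j=0}^ha_j^2$.*

*(a) $\|a\|_T\le(2T/h)^C\|a\|_h$ for $2N\le h\le T$.*

*(b) If $\min_iT|1-\lambda_i|\to\infty$, then $\max_{t\le T}\big|\sum_{j=0}^ta_j\big|=o(\sqrt T)\|a\|_T$.*

*(c) If every $T(\lambda_i-1)$ converges and $\|a\|_T\le\sqrt T$, then (A.2) holds. Along a subsequence, $a_{[rT]}$ converges uniformly on $[0,1]$ to an analytic function.*

*Proof.* For any positive integers $b_i\le T$, the polynomial $\varpi(L)=\prod_i(1-\lambda_i^{b_i}L^{b_i})$ also annihilates $a$. The absolute values of its coefficients sum to at most $(1+e^M)^N$.

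**(a)** Take all $b_i=b=[h/N]$. For $h<j\le h+b$, this expresses $a_j$ as a bounded combination of $a_{j-b},\dots,a_{j-Nb}$, whose indices lie in $[0,h]$. Hence $\|a\|_{h+b}\le C\|a\|_h$. Since $b\ge h/(2N)$, at most $C\log(2T/h)$ iterations reach $T$.

**(b)** Choose $h=o(T)$ with $h\min_i|1-\lambda_i|\to\infty$. Then $h^{-1}\sum_{b=1}^h\lambda_i^b\to0$, so some $b_i\le h$ has $|1-\lambda_i^{b_i}|\ge1/2$. With these choices, $|\varpi(1)|\ge2^{-N}$.

Sum the identity $\varpi(L)a_j=0$ over $Nh\le j\le t$. Each shifted sum differs from $\sum_{j=0}^ta_j$ by at most $Nh$ terms with indices in $[0,t]$. Thus $|\sum_{j=0}^ta_j|\le C\sqrt h\,\|a\|_T$. For $t<Nh$, the same bound follows from the Cauchy–Schwarz inequality.

**(c)** Let $\partial a_j=T(a_{j+1}-a_j)$, so that $\prod_i(\partial-T(\lambda_i-1))a=0$. Let $\varsigma_j$ stack $a_j,\partial a_j,\dots$, with one entry per root. Then $\varsigma_{j+1}=(I+\Omega_T/T)\varsigma_j$ for companion matrices $\Omega_T\to\Omega$.

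Uniformly in $r$, $a_{[rT]}$ equals the first coordinate of $e^{\Omega r}\varsigma_0$ plus $o(\|\varsigma_0\|)$. That coordinate vanishes identically only if $\varsigma_0=0$. So $\|a\|_T\le\sqrt T$ implies that $\varsigma_0$ is bounded. Both claims follow. ∎

**Proof of Lemma 2.** **(a)** Let $W_T(r)=T^{-1/2}\sum_{t\le rT}\bar\zeta_t$, so that $W_T\Rightarrow W$. We have
$$X_t=\sum_jV_jW_T\big((t-j)/T\big).$$
The weights with $j\le\ell$ have bounded total mass, and those with $\ell<j\le T$ are $O(1/T)$. Along a subsequence, $\sum_{j\le\max(\ell,rT)}V_j$ therefore converges uniformly to a Lipschitz function $a^x(r)$. By Assumption 2(c), $a^x(0)$ has full row rank. Asymptotic equicontinuity of $W_T$ gives
$$X_{[rT]}\Rightarrow X(r)=a^x(0)W(r)+\int_0^r da^x(u)\,W(r-u)=\int_0^ra^x(r-u)\,dW(u).$$
The same argument applies jointly to $S_t$, by (A.2). The linear relation between $X$ and $S$ is proved at the end.

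For positive definiteness we take quadratic covariations with $W$. Along a suitable sequence of partitions, these are almost sure limits for all the countably many processes used below. We may therefore apply them to linear combinations with path-dependent coefficients.

Suppose that a polynomial $\mathsf p$ satisfies $\mathsf p(r,X(r))\equiv0$. Taking covariations gives $\nabla\mathsf p(r,X(r))\,a^x(0)\equiv0$, and hence $\nabla\mathsf p(r,X(r))\equiv0$. Induction on the degree in $x$ gives $\mathsf p=0$. This proves the claim for $\chi$.

Next suppose that $\mathsf p(r)+c_1'S(r)+c_2'\varphi(r,X(r))\equiv0$, where $\mathsf p$ is a polynomial in $r$. Taking covariations shows that $c_2'\nabla\varphi(r,X(r))$ is constant. The previous paragraph and (A.4) give $c_2=0$.

Put $S^{(i)}(r)=\int_0^ra_\infty^{(i)}(r-u)\,dW(u)$, so that $dS^{(i)}=a_\infty^{(i)}(0)\,dW+S^{(i+1)}dr$. By alternately taking covariations and differentiating, we get $c_1'a_\infty^{(i)}(0)=0$ for all $i$. Analyticity gives $c_1'a_\infty\equiv0$. So $c_1=0$, and then $\mathsf p=0$. This proves the claim for $\bar g$.

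**(b)** The upper bound follows from $E\|o_t\|^2\le kN$. By Lemma 4(b), $T^{-1}\sum_{t\le rT}o_t\to0$ in mean square for every $r$. The process $\bar g_{[rT]}$ has a continuous limit. Approximating it by step functions and using the Cauchy–Schwarz inequality gives $T^{-1}\sum o_t\bar g_t'=o_p(1)$.

For the lower bound we use a small-ball argument, in the spirit of Simchowitz et al. (2018). Let $N_0=\dim o_t$ and fix $\epsilon>0$. For an integer $N_1\ge2$, put $b=[T/(2N_1)]$. Take $t_1\in(T/2,T/2+b]$ and $t_i=t_1+(i-1)b$ for $i\le N_1$.

Let $\mathcal G_i$ be generated by the $\zeta_t$ with $t\le t_i-\ell-1$. Then $o_{t_i}$ is the sum of a $\mathcal G_{i-1}$-measurable vector and the independent vector
$$\sum_{j<b}a_j^f\otimes\zeta_{t_i-\ell-1-j}.$$
By Lemma 4(a), the latter has covariance at least $4c^2I$, where $c>0$ depends on $N_1$ but not on $T$. Its linear forms have kurtosis bounded independently of $N_1$. For any $\mathcal G_{i-1}$-measurable unit vector $w$, the Paley–Zygmund inequality therefore gives
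$$\Pr\big(|w'o_{t_i}|\ge c\mid\mathcal G_{i-1}\big)\ge p_0>0,$$
with $p_0$ independent of $N_1$.

At stage $i$, choose $w$ orthogonal to the vectors retained so far, and retain $o_{t_i}$ if $|w'o_{t_i}|\ge c$. For $N_1$ large, $N_0$ vectors are retained with probability at least $1-\epsilon$. Their determinant is at least $c^{N_0}$ in absolute value. Also $\sum_i\|o_{t_i}\|^2\le N_0N_1/\epsilon$ with probability at least $1-\epsilon$. Hence, with probability at least $1-2\epsilon$,
$$\lambda_{\min}\Big(\sum_io_{t_i}o_{t_i}'\Big)\ge c'>0,$$
where $c'$ does not depend on $T$ or $t_1$.

By Markov's inequality, with probability at least $1-4\epsilon$ this holds for at least half of the $b$ choices of $t_1$. Different choices use disjoint dates. On that event, $\lambda_{\min}(T^{-1}\sum o_to_t')\ge c'b/(2T)$, which is bounded away from zero.

**(c)** We have $\sum_t\|\Delta\bar g_t\|^2=O_p(1)$. Replacing $\bar g_t$ by $\bar g_{t-\ell-1}$ therefore changes $T^{-1}\sum h_t\bar g_t'$ by an amount $\prec T^{-1/2}$.

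The variables $\bar g_{t-\ell-1}$, $o_t$ and $\chi_t$ depend only on innovations dated $t-\ell-1$ or earlier. Apart from $O(\ell)$ initial terms, each entry of the two sums in (c) is thus a martingale, indexed by the date of its most recent innovation. There are $O(\ell^2)$ entries, and their total predictable variation is $\prec T$. Lenglart's inequality proves (c).

It remains to relate $X$ and $S$. Each coordinate of $X_t$ is a coordinate of an element of $\mathcal U$ with $\tau=0$. So $X_t$ has a representation (A.3) with nonrandom coefficients. They are bounded, because $T^{-1}\sum\|X_t\|^2=O_p(1)$ and the inverse moment matrix is $O_p(1)$.

The cross-moment bounds in (b) and (c) used only three properties of $\bar g_t$: it is adapted, it has a continuous limit, and its squared increments sum to $O_p(1)$. These also hold for $X_t-c_SS_t$. This sequence is thus asymptotically orthogonal to the terms in $o_t$ and $\zeta_{t-l}$. By (A.3) it also equals their sum, up to a negligible remainder. Hence $T^{-1}\sum\|X_t-c_SS_t\|^2=o_p(1)$. Along a subsequence on which $c_S$ converges, $X=(\lim c_S)S$. ∎
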